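# Convex Characterizations of Bounded Distortion Harmonic Mappings of Curved Disks

Claude

*Autonomous unpublished manuscript*

## Abstract

Levi and Weber showed that the harmonic mappings of a simply-connected planar domain with bounded conformal and isometric distortion correspond bijectively to a convex set. We extend their theorem to mappings from any smooth compact Riemannian disk to the plane, with no condition on the curvature. Modulo rigid motions, the bounded distortion space is convex along an explicit family of curves that does not depend on the bounds. It is also homeomorphic to an ordinary convex set, through an explicit operator that does depend on them. We determine exactly which bounds are feasible. Under an explicit condition on its weight, a projection energy that controls rotation has a single local minimizer in the full nonconvex space. The original operator of Levi and Weber gives a convex set for all bounds if and only if the Green potential of the curvature is nonnegative. A reciprocal operator does so if and only if that potential is nonpositive. Finally, examples show that one hole, or two hard positional constraints, can rule out any homeomorphism onto a convex set.

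**Keywords:** harmonic mappings, bounded distortion, surface parameterization, convexity, feasibility

## 1 Introduction

Flattening a surface with guaranteed bounds on angle and length distortion is a basic task in geometry processing, and its constraints are nonconvex. For harmonic mappings of a simply-connected planar domain, the nonconvexity can be removed. Theorem 7 of [Levi and Weber 2016] shows that the bounded distortion mappings $f=\Phi+\overline\Psi$ form a convex set when described by $\Psi$ and the boundary values of $|\Phi'|$. That paper leaves two directions open: curved surfaces, and other exact convex descriptions that support more objectives and constraints. In particular, its space that controls rotation is only nearly convex.

The planar theorem rests on the fact that distortion can be checked on the boundary. On a curved surface, scale may be extremal in the interior, and the argument breaks down.

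To see what can replace it, consider a single point of a planar mapping. Put $u=\ln|\Phi'|$ and $x=|\Psi'|/|\Phi'|^{1/2}$. A bound $k$ on the dilatation and bounds $\Sigma,\sigma$ on the singular values read

$$x\le ke^{u/2},\qquad x\le \Sigma e^{-u/2}-e^{u/2},\qquad x\le e^{u/2}-\sigma e^{-u/2}.$$

This region is not convex. However, all three right-hand sides solve the same equation $\varphi''=\varphi/4$, whatever the bounds are. A curve that sags at least as much as the solutions of this equation stays in the region. We will construct one such curve that works at all points of the surface at once.

Our results on disks are stated modulo rigid motions. They cover smooth compact Riemannian disks and simply-connected planar domains other than $\mathbb C$.

- **Convexity.** For any curvature, the bounded distortion space is convex along these curves and homeomorphic to an explicit convex set (Theorem 8, the main result). Only the homeomorphism depends on the bounds.
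- **Feasibility.** There is an exact threshold for $\Sigma/\sigma$, at which every feasible mapping is conformal (Theorem 5).
- **Optimization.** A projection energy that controls rotation has no spurious local minima, provided its weight is below an explicit value (Theorem 9).
- **Operators independent of the bounds.** We characterize the metrics for which the Levi–Weber operator, or its reciprocal, gives a convex set. In the plane we give a third operator that keeps $\log\Phi'$ as a linear variable (Theorem 12).
- **Obstructions.** For any $\sigma<\Sigma$, there are examples with a hole or with hard positional constraints that have no convex model (Theorem 13).

## 2 Related Work

Lipman [2012] handles distortion bounds on meshes by restricting to a convex subset selected by local frames. Chen and Weber [2015] reduce the bounds for planar harmonic mappings to the boundary. Weber and Gotsman [2010] represent conformal mappings by the logarithm of the derivative.

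The closest work is [Levi and Weber 2016], which builds on both of these ideas. Besides their exact convex space $\mathcal H$, Levi and Weber introduce a logarithmic space $\mathcal L_\nu$ and a convex subset of it. Hefetz et al. [2017] project efficiently onto a convex proxy for that space. Our space $\mathcal C$ is the curved version of the Levi–Weber subset, and we show that a small correction makes it represent every mapping.

Chien et al. [2016a] already construct bounded distortion paths between planar harmonic mappings. Our curves share with theirs the linear blending of $\log\Phi'$. Our rule for $\Psi'$ comes from a second order equation, which is what Section 5 needs. Shi and Chen [2022] interpolate on multiply-connected domains by projecting a blended metric.

On surfaces, Chien et al. [2016b] observe that bounded distortion metrics form a convex set, but flatness remains a nonlinear constraint. Bright et al. [2017] compute harmonic seamless parameterizations using convexification frames. We know of no earlier exact convex characterization on a curved surface.

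The least scale distortion of a conformal flattening is the subject of Chebyshev's theorem. Milnor [1969] proves it on the sphere, and Miyachi et al. [2026] prove it for curvature of one sign. Theorem 5 allows curvature of both signs and nonconformal harmonic competitors.

Outer functions, Minkowski gauges, duality for uniform approximation and Dold's theorem are classical tools, and we claim no novelty for them.

## 3 Background

Let $\mathbb D$ be the open unit disk, $\mathbb T$ its boundary, and $P$ the Poisson integral. We use standard facts on bounded harmonic and holomorphic functions [Garnett 1981]. Such a function has radial limits almost everywhere on $\mathbb T$ and is their Poisson integral. A bounded holomorphic function that is not identically zero has nonzero limits almost everywhere.

**Outer functions.** Let $r>0$ on $\mathbb T$, with $\ln r$ bounded. Let $O[r]$ be the zero-free holomorphic function with $O[r](0)>0$ and

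$$|O[r](z)|=\Gamma_z(r):=\exp P[\ln r](z).$$

The geometric mean $\Gamma_z$ is concave in $r$. Indeed, by Jensen's inequality it is the minimum of the linear functionals $r\mapsto P[rg](z)$ over positive $g$ with $\ln g$ bounded and $\Gamma_z(g)=1$. The minimum is attained at $g=\Gamma_z(r)/r$.

**Definition 1 (Admissible disk).** An admissible disk $M$ is $\mathbb D$ with a metric $e^{2v}|\omega|^2$. Here $\omega$ is a holomorphic 1-form without zeros, and $v$ is a real function that is smooth in $\mathbb D$, continuous on $\overline{\mathbb D}$, and zero on $\mathbb T$.

Every simply-connected planar domain other than $\mathbb C$ is admissible, however rough its boundary: take $v=0$ and let $\omega$ be the differential of a Riemann mapping. Every smooth compact Riemannian disk is also admissible. Write its metric as $e^{2\psi}|dz|^2$ in isothermal coordinates, and take $v=\psi-P[\psi]$ and $\omega=O[e^\psi]\,dz$.

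The Gaussian curvature is $K=-\Delta_Mv$, so $v$ is the Green potential of $K$. In particular, $K\ge0$ implies $v\ge0$, and $K\le 0$ implies $v\le0$.

**Distortion.** A harmonic mapping $f:M\to\mathbb C$ has the form $\Phi+\overline\Psi$ with $\Phi,\Psi$ holomorphic. Primes denote derivatives with respect to $\omega$, so $d\Phi=\Phi'\omega$. When $|\Phi'|>|\Psi'|$, the dilatation and singular values are

$$k_f=\frac{|\Psi'|}{|\Phi'|},\qquad \Sigma_f=e^{-v}(|\Phi'|+|\Psi'|),\qquad \sigma_f=e^{-v}(|\Phi'|-|\Psi'|).$$

We remove rigid motions by requiring $f(0)=0$ and $\Phi'(0)>0$, and set

$$l=\log\Phi',\qquad u=\operatorname{Re}l,\qquad \nu=\Psi'e^{-l},\qquad X=\Psi'e^{-l/2},$$

with $\operatorname{Im}l(0)=0$. Either pair $(l,\nu)$ or $(l,X)$ determines $f$ by integration. The function $\operatorname{Im}l$ is the local rotation relative to $\omega$.

**Definition 2 ($\mathcal{BD}$ space).** Fix $0\le k<1$ and $0<\sigma\le\Sigma<\infty$. The space $\mathcal{BD}$ consists of the normalized harmonic mappings with $k_f\le k$, $\Sigma_f\le\Sigma$ and $\sigma_f\ge\sigma$ throughout $\mathbb D$.

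No boundary regularity is assumed. With $\alpha=\ln\sigma$ and $\beta=\ln\Sigma$, the conditions are

$$|\nu|\le k,\qquad u+\ln(1+|\nu|)\le v+\beta,\qquad u+\ln(1-|\nu|)\ge v+\alpha. \tag{1}$$

Thus $\mathcal{BD}$ is a closed bounded subset of the real Banach space $\mathcal E$ of holomorphic pairs $(l,\nu)$ with $\operatorname{Im}l(0)=0$ and finite norm $\|\operatorname{Re}l\|_\infty+\|\nu\|_\infty$.

## 4 Convex Characterization for Arbitrary Curvature

### 4.1 Segments

For $c>0$ let $s_c(t)=\sinh(ct)/\sinh c$, and let $s_0(t)=t$.

**Definition 3 (Segment).** Let $f_0,f_1$ be normalized harmonic mappings with positive Jacobian. Put $h=l_1-l_0$, and suppose that $\tau=\frac12\|\operatorname{Re}h\|_\infty$ is finite. The segment $f_t$, $0\le t\le1$, is given by

$$l_t=l_0+th,\qquad X_t=s_\tau(1-t)X_0+s_\tau(t)X_1 .$$

Equivalently, it is the solution with the given endpoints of

$$\ddot l=0,\qquad \ddot X=\tfrac14\|\operatorname{Re}\dot l\|_\infty^2\,X. \tag{2}$$

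Equation (2) is invariant under affine changes of $t$. Hence, as with straight lines, a piece of a segment is the segment between its own endpoints. Neither $v$ nor the bounds appear in it.

**Proposition 4 (Convexity).** At every point of $M$ and for every $t\in[0,1]$,

$$k_{f_t}\le\max(k_{f_0},k_{f_1}),\qquad \Sigma_{f_t}\le\max(\Sigma_{f_0},\Sigma_{f_1}),\qquad \sigma_{f_t}\ge\min(\sigma_{f_0},\sigma_{f_1}).$$

*Proof.* Fix $z$, and let $k,\Sigma,\sigma$ denote the three right-hand sides at $z$. Each claim has the form $|X_t(z)|\le\varphi(t)$, where $\varphi$ is one of

$$ke^{u_t/2},\qquad \Sigma e^{v}e^{-u_t/2}-e^{u_t/2},\qquad e^{u_t/2}-\sigma e^ve^{-u_t/2},$$

evaluated at $z$. The inequality holds for $t=0$ and $t=1$.

Since $u_t$ is affine in $t$, we have $\ddot\varphi=c^2\varphi$ with $c=\frac12|\operatorname{Re}h(z)|\le\tau$. Therefore $\varphi(t)=s_c(1-t)\varphi(0)+s_c(t)\varphi(1)$.

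For $0<t\le1$ we have $\partial_c\ln s_c(t)=t\coth(ct)-\coth c\le0$, because $y\coth y$ is increasing for $y>0$. So $s_\tau\le s_c$ on $[0,1]$, and

$$|X_t(z)|\le s_c(1-t)|X_0(z)|+s_c(t)|X_1(z)|\le\varphi(t).\qquad\square$$

The proof is pointwise, so it also covers bounds that vary over the surface.

It applies to seamless mappings of oriented surfaces of any topology as well. Suppose $f_0,f_1$ are defined on the universal cover, and each deck transformation acts on both by the same rotation, followed by arbitrary translations. Suppose also that $\partial f_1/\partial f_0=e^h$, where $h$ is single-valued on the surface and has bounded real part. The segment can be written without reference to $\omega$:

$$\partial f_t=e^{th}\partial f_0,\qquad \nu_t=s_\tau(1-t)e^{-th/2}\nu_0+s_\tau(t)e^{(1-t)h/2}\nu_1 .$$

Hence $f_t$ has the same rotational holonomy, and Proposition 4 holds for it. The translations are not controlled.

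### 4.2 Feasibility

On a curved disk, tight bounds cannot be met. Define

$$W=\inf_p\Big(\max_{\overline{\mathbb D}}(\operatorname{Re}p-v)-\min_{\overline{\mathbb D}}(\operatorname{Re}p-v)\Big),$$

where $p$ ranges over complex polynomials in $z$. If $v$ has one sign, the maximum principle gives $W=\max|v|$, attained at $p=0$.

**Theorem 5 (Feasibility).** On every admissible disk, and for every $k$:

1. If $\ln(\Sigma/\sigma)<W$, then $\mathcal{BD}$ is empty.
2. If $\ln(\Sigma/\sigma)=W$, then $\mathcal{BD}$ is nonempty and all its members are conformal.
3. If $\ln(\Sigma/\sigma)>W$, there are $\delta>0$ and a polynomial $p$ with $\operatorname{Im}p(0)=0$ such that
$$v+\alpha+\delta\le\operatorname{Re}p\le v+\beta-\delta. \tag{3}$$
In particular, $(p,0)\in\mathcal{BD}$.

The proof is in Appendix A. Part 2 is what allows the main theorem to hold without a strict feasibility assumption.

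### 4.3 The Convex Space

**Definition 6 ($\mathcal C$ space).** A pair $(l,\nu)\in\mathcal E$ belongs to $\mathcal C$ if, throughout $\mathbb D$,

$$|\nu|\le k,\qquad u+|\nu|\le v+\beta,\qquad \sigma e^{v-u}+|\nu|\le1. \tag{4}$$

All left-hand sides are convex, so $\mathcal C$ is convex. Only the middle condition differs from (1). Since $\ln(1+y)\le y$, we have $\mathcal C\subset\mathcal{BD}$, and the two spaces contain the same conformal mappings. For $v=0$, these are the convexified constraints of [Levi and Weber 2016, Equation (20)].

**Definition 7.** If $k=0$ or $\ln(\Sigma/\sigma)\le W$, let $\mathcal G$ be the identity. Otherwise fix $p$ as in (3), and define

$$T_s(l,\nu)=\big(p+s(l-p),\,s^2\nu\big),\qquad N_S(x)=\inf\{c>0:T_{1/c}\,x\in S\}$$

for $S=\mathcal{BD}$ or $\mathcal C$. Put $\mathcal G(p,0)=(p,0)$, and for every other $x$ put

$$\mathcal G(x)=T_{q(x)}\,x,\qquad q(x)=N_{\mathcal{BD}}(x)/N_{\mathcal C}(x).$$

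Each gauge $N_S$ is found by a search in one real variable. The square in $T_s$ is chosen because $\ln(1+y^2)$ is convex on $[0,1]$, whereas $\ln(1+y)$ is not.

**Theorem 8 (Main theorem).** Let $M$ be any admissible disk, and let $0\le k<1$ and $0<\sigma\le\Sigma<\infty$.

1. The space $\mathcal{BD}$ contains the segment between any two of its members.
2. The operator $\mathcal G$ is a homeomorphism from $\mathcal{BD}$ onto the convex space $\mathcal C$, in the norm of $\mathcal E$. It fixes every conformal mapping. Wherever $q$ is defined,
$$\ln2<\frac{\ln(1+k)}{k}\le q\le1 .$$

Part 1 follows from Proposition 4. Part 2 is proved in Appendix B.

The operator $\mathcal G$ only rescales $l-p$ and $\nu$. The correspondence therefore remains exact when these functions are restricted to linear subspaces, such as the span of a finite basis.

## 5 Optimization

Segments also allow us to minimize over $\mathcal{BD}$ itself. For $g=\sum g_nz^n$, define the Hilbert norms

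$$\|g\|_0^2=\sum_{n\ge0}|g_n|^2,\qquad \|g\|_1^2=\frac{\pi^2}{6}\sum_{n\ge0}(n+1)^2|g_n|^2 .$$

By the Cauchy–Schwarz inequality, $\|g\|_\infty\le\|g\|_1$.

Take holomorphic reference data with $\|l^*\|_1$ and $\|X^*\|_0$ finite. They need not satisfy any distortion bound. For $\lambda>0$ let

$$E(f)=\|l-l^*\|_1^2+\lambda\|X-X^*\|_0^2 .$$

The first term measures both scale and rotation.

**Theorem 9 (Projection).** Suppose $\lambda\|X^*\|_0^2<16$, and suppose $E$ is finite somewhere on $\mathcal{BD}$, as it is when $\ln(\Sigma/\sigma)>W$. Then, among mappings in $\mathcal{BD}$ of finite energy, $E$ has exactly one local minimizer with respect to these norms. It is the global minimizer.

*Proof.* A minimizing sequence is locally bounded, so a subsequence converges locally uniformly. The limit satisfies (1), and it is a minimizer by Fatou's lemma applied to the Taylor coefficients.

Now join two distinct mappings of finite energy by their segment, which lies in $\mathcal{BD}$. By (2),

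$$\frac{d^2}{dt^2}E(f_t)=2\|h\|_1^2+2\lambda\|\dot X_t\|_0^2+2\lambda\tau^2\operatorname{Re}\langle X_t-X^*,X_t\rangle_0 .$$

The last real part equals $\|X_t-X^*/2\|_0^2-\|X^*\|_0^2/4$, and $\tau^2\le\|h\|_1^2/4$. Hence

$$\frac{d^2}{dt^2}E(f_t)\ge\Big(2-\frac{\lambda\|X^*\|_0^2}{8}\Big)\|h\|_1^2+2\lambda\|\dot X_t\|_0^2 .$$

This is positive, since $h=0$ implies $\dot X_t=X_1-X_0\ne0$. So $E$ is strictly convex along segments. From any other mapping of finite energy, it strictly decreases along the segment toward a global minimizer. $\square$

The condition on $\lambda$ involves neither $v$ nor the bounds. The uniqueness argument is unchanged if $l$ is confined to a convex set, for example by bounds on rotation, and $X$ to a linear subspace.

## 6 Convex Boundary Characterizations

A valuable feature of the Levi–Weber operator is that it does not depend on the bounds. We now determine where it remains valid, and give two more operators with this feature.

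**Definition 10.** For $f\in\mathcal{BD}$, let $r=|\Phi'|$ on $\mathbb T$ and put

$$\mathcal F_+(f)=(r,\Psi'),\qquad \mathcal F_-(f)=(1/r,\nu),\qquad \mathcal F_0(f)=(l,Y),$$

where

$$Y=\nu\;O\!\left[\frac{\ln(1+|\nu|)}{|\nu|}\right].$$

The quotient is read as $1$ where $\nu=0$.

For $v=0$, the operator $\mathcal F_+$ is that of Levi and Weber, with the constants for rigid motions omitted.

Since $u$ is bounded, $\Phi'=O[r]$, so $\mathcal F_+$ and $\mathcal F_-$ are injective. On $\mathbb T$ we have $|Y|=\ln(1+|\nu|)$. Hence $\mathcal F_0$ is inverted by $\nu=Y\,O[(e^{|Y|}-1)/|Y|]$.

**Lemma 11.** Let $(l,\nu)\in\mathcal E$.

1. If $v\ge0$, then $\Sigma_f\le\Sigma$ in $\mathbb D$ if and only if $r+|\Psi'|\le\Sigma$ almost everywhere on $\mathbb T$.
2. If $v\le0$, then $\sigma_f\ge\sigma$ in $\mathbb D$ if and only if $|\nu|+\sigma/r\le1$ almost everywhere on $\mathbb T$.

*Proof.* Necessity follows by taking radial limits. For sufficiency, use $|g|\le P[|g|]$ for bounded holomorphic $g$. In the first case this gives $|\Phi'|+|\Psi'|\le\Sigma\le\Sigma e^v$. In the second it gives $|\nu|+\sigma e^{v-u}\le|\nu|+\sigma|e^{-l}|\le1$. $\square$

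**Theorem 12.** Let $M$ be an admissible disk.

1. $\mathcal F_+(\mathcal{BD})$ is convex for all $(k,\Sigma,\sigma)$ if and only if $v\ge0$.
2. $\mathcal F_-(\mathcal{BD})$ is convex for all $(k,\Sigma,\sigma)$ if and only if $v\le0$.
3. If $v=0$, then $\mathcal F_0(\mathcal{BD})$ is convex for all $(k,\Sigma,\sigma)$. It consists of the pairs $(l,Y)\in\mathcal E$ that satisfy, almost everywhere on $\mathbb T$,
$$|Y|\le\ln(1+k),\qquad u+|Y|\le\ln\Sigma,\qquad \sigma e^{-u}+e^{|Y|}\le2 .$$

Each operator is a homeomorphism onto its image when $(\Phi',\Psi')$ and the new variables carry the $L^2(\mathbb T)$ topology.

The proof is in Appendix C. The case $v=0$ of part 1 recovers the Levi–Weber theorem, now without boundary regularity. Parts 1 and 2 cover all disks whose curvature has one sign. Part 3 is an exact convex replacement for $\mathcal L_\nu$ in which rotation remains linear.

## 7 Holes and Positional Constraints

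A convex subset of a topological vector space is contractible. The next theorem therefore limits what any change of variables can achieve. Its domains are planar, and its mappings are single-valued.

**Theorem 13.** Let $0\le k<1$ and $0<\sigma<\Sigma$. Each of the following spaces of harmonic mappings with bounds $(k,\Sigma,\sigma)$ is nonempty and not contractible.

1. The mappings of the rectangle $(-2,2)\times(-\eta,\eta)$ that satisfy $f(\pm1)=\pm d$, where $\eta=\ln(\Sigma/\sigma)/2\pi$ and $0<d<\sigma$.
2. The mappings of a sufficiently thin annulus $1/R<|z|<R$ for which $zf_z$ has winding number zero on $\mathbb T$, normalized by $f(1)=0$ and $f_z(1)>0$.

This holds for the topology of locally uniform convergence, and also for that of uniform convergence of first derivatives.

The proof is in Appendix D. In part 2 the winding number is fixed, so the obstruction is not merely the existence of several regular homotopy classes.

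## 8 Summary and Discussion

The convexity found by Levi and Weber does not depend on flatness. On every admissible disk, the bounded distortion space is convex along the solutions of (2), and it is homeomorphic to the convex space $\mathcal C$. Curvature determines which bounds are feasible and which boundary operators work. A hole or hard positional constraints can destroy contractibility, and with it any convex model.

**Limitations.** The operator $\mathcal G$ depends on the bounds. Theorem 9 concerns one family of energies and restricts its weight. On curved disks some constraints must be imposed in the interior, which costs more than boundary sampling. We report no experiments.

**Future work.** When $v$ changes sign, we do not know whether a single homeomorphism makes $\mathcal{BD}$ convex in the ordinary sense for all bounds at once. Theorem 12 shows that neither $\mathcal F_+$ nor $\mathcal F_-$ does. A mesh version of Proposition 4 would also be useful.

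## A Feasibility - Proof of Theorem 5

Part 3 follows from the definition of $W$, by adding a constant to $p$.

For part 1, let $f\in\mathcal{BD}$. By (1), $\alpha\le u-v\le\beta$. For $\rho<1$, the function $l(\rho z)$ is a uniform limit of polynomials on $\overline{\mathbb D}$. Hence

$$W\le\beta-\alpha+2\|v(\rho\,\cdot)-v\|_\infty .$$

Letting $\rho\to1$ gives $W\le\beta-\alpha$.

For part 2, suppose $W=\beta-\alpha$. Choose polynomials $p_n$ with $\operatorname{Im}p_n(0)=0$ and

$$v+\alpha-1/n\le\operatorname{Re}p_n\le v+\beta+1/n.$$

They form a normal family, and any limit $l$ gives $(l,0)\in\mathcal{BD}$.

It remains to show that every $(l,\nu)\in\mathcal{BD}$ has $\nu\equiv0$. If $W=0$, this is immediate from (1). Assume $W>0$.

*A dual measure.* The distance in $C(\overline{\mathbb D})$ from $v$ to the real parts of polynomials is $W/2$. By the Hahn–Banach and Riesz theorems, there is a real measure $m$ on $\overline{\mathbb D}$ of total variation $1$ that annihilates these real parts and satisfies $\int v\,dm=-W/2$. By approximation, $m$ annihilates every harmonic function that is continuous on $\overline{\mathbb D}$. Thus, for $g\in C(\mathbb T)$,

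$$\int_{\mathbb T}g\,dm=-\int_{\mathbb D}P[g]\,dm .$$

By Fubini's theorem, $m|_{\mathbb T}$ is absolutely continuous with respect to arc length. So any bounded harmonic function $g$, extended by its radial limits, is defined $|m|$-almost everywhere. Dominated convergence applied to $g(\rho z)$ gives $\int g\,dm=0$.

*The measure is carried by the zeros of $\nu$.* Put $w=u-v-(\alpha+\beta)/2$. Then $|w|\le W/2$ and $\int w\,dm=W/2$. Hence $|w|=W/2$ holds $|m|$-almost everywhere. The inequalities (1) also hold almost everywhere on $\mathbb T$, and they force $\nu=0$ wherever $u-v$ equals $\alpha$ or $\beta$. So $\nu=0$ holds $|m|$-almost everywhere.

*Conclusion.* Suppose $\nu\not\equiv0$. Its boundary values are nonzero almost everywhere, so $m$ is carried by the countably many zeros of $\nu$ in $\mathbb D$. Let $a$ be a zero of order $n$. The bounded holomorphic function $\nu(z)/(z-a)^n$ vanishes at every other zero, but not at $a$. Its integral against $m$ is zero, so $m(\{a\})=0$. Thus $m=0$, a contradiction. $\square$

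## B The Homeomorphism - Proof of Theorem 8(2)

If $k=0$ or $\beta-\alpha\le W$, every member of $\mathcal{BD}$ is conformal, by (1) or Theorem 5. Then $\mathcal{BD}=\mathcal C$, and there is nothing to prove. So assume $k>0$ and (3). Let $S$ denote either space. It is closed and bounded in $\mathcal E$.

**Lemma 14.** For $0\le s<1$, the set $T_sS$ lies in the interior of $S$.

*Proof.* For $0\le y<1$ we have

$$\ln(1+s^2y)\le s\ln(1+y),\qquad s^2y\le sy,\qquad \ln(1-s^2y)\ge s\ln(1-y).$$

The first holds because $s\mapsto\ln(1+s^2y)$ vanishes at $0$ and has second derivative $2y(1-s^2y)/(1+s^2y)^2\ge0$ on $[0,1]$. The third follows from the second and the concavity of the logarithm.

Under $T_s$, the function $u$ becomes $(1-s)\operatorname{Re}p+su$. Write the third condition of (4) in its equivalent form from (1). By (3) and the inequalities above, both scale conditions defining $S$ hold for the image with slack at least $(1-s)\delta$. Also $|s^2\nu|\le s^2k<k$. These slacks are uniform on $\mathbb D$, and the constraints are uniformly continuous in $(u,\nu)$ while $|\nu|\le k$. So the image is an interior point. $\square$

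The maps $T_s$, $s>0$, are homeomorphisms of $\mathcal E$ with $T_sT_{s'}=T_{ss'}$. By Lemma 14 with $s=0$, the center $(p,0)$ is interior to $S$, so $N_S$ is finite. Since $S$ is bounded, $N_S$ is positive away from the center. Moreover, $N_S(T_sx)=sN_S(x)$. Lemma 14 and the closedness of $S$ give, for $c>0$,

$$\{N_S\le c\}=T_cS,\qquad \{N_S<c\}=T_c(\operatorname{int}S).$$

The first set is closed and the second is open, so $N_S$ is continuous.

Thus $q$ is continuous away from the center and constant along the orbits of $T$. We have $N_{\mathcal C}(\mathcal Gx)=N_{\mathcal{BD}}(x)$. So $\mathcal G$ maps $\mathcal{BD}$ bijectively onto $\mathcal C$, with inverse $x\mapsto T_{1/q(x)}x$.

Since $\mathcal C\subset\mathcal{BD}$, we have $q\le1$. Put $\kappa=\ln(1+k)/k$. The function $\ln(1+y)/y$ is decreasing, so $\kappa>\ln 2$, and $\kappa y\le\ln(1+y)$ for $0\le y\le k$. Hence, for $(l,\nu)\in\mathcal{BD}$,

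$$(1-\kappa)\operatorname{Re}p+\kappa u+\kappa^2|\nu|\le(1-\kappa)\operatorname{Re}p+\kappa\big(u+\ln(1+|\nu|)\big)\le v+\beta .$$

Together with Lemma 14, this shows $T_\kappa\mathcal{BD}\subset\mathcal C$, and therefore $q\ge\kappa$. The two bounds on $q$ make $\mathcal G$ and its inverse continuous at the center as well.

Finally, the subspace $\nu=0$ is invariant under $T$, and the two spaces agree on it. So $q=1$ there. $\square$

## C Boundary Characterizations - Proof of Theorem 12

*Convexity.* Let $v\ge0$. By Lemma 11, $\mathcal F_+(\mathcal{BD})$ consists of the pairs $(r,B)$, with $\ln r$ bounded and $B$ bounded holomorphic, such that

$$|B(z)|\le k\,\Gamma_z(r),\qquad |B(z)|+\sigma e^{v(z)}\le\Gamma_z(r)\qquad(z\in\mathbb D),$$

and $r+|B|\le\Sigma$ almost everywhere on $\mathbb T$. Since $\Gamma_z$ is concave, these conditions are convex.

Let $v\le0$, and write $a=1/r$, so that $e^{-u(z)}=\Gamma_z(a)$. By Lemma 11, $\mathcal F_-(\mathcal{BD})$ is described by

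$$|\nu(z)|\le k,\qquad 1+|\nu(z)|\le\Sigma e^{v(z)}\Gamma_z(a)\qquad(z\in\mathbb D),$$

and $|\nu|+\sigma a\le1$ almost everywhere on $\mathbb T$. These conditions are again convex.

If $v=0$, Lemma 11 and the maximum principle reduce all of (1) to $\mathbb T$. Substituting $|\nu|=e^{|Y|}-1$ gives the inequalities in part 3, which are convex. Conversely, any pair satisfying them gives a member of $\mathcal{BD}$ by the inversion formula in Section 6.

*Necessity.* Suppose $\min v<0$. For small $c\in\mathbb C$, the function $w=\operatorname{Re}(cz)-v$ attains its maximum $b$ over $\overline{\mathbb D}$ only inside $\mathbb D$. By Sard's theorem applied to $\nabla v$, we may choose $c$ so that all critical points of $w$ are nondegenerate.

The maximum is then attained at finitely many points $z_1,\dots,z_n$, and $b-w\ge\epsilon_0\prod|z-z_j|^2$ on $\overline{\mathbb D}$ for some $\epsilon_0>0$. Hence, for small $\epsilon>0$, the polynomial $g=\epsilon\prod(z-z_j)^3$ satisfies $w\pm\operatorname{Re}g\le b$.

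The two conformal mappings with $u=\operatorname{Re}(cz\pm g)$ therefore belong to $\mathcal{BD}$ for $\Sigma=e^b$ and sufficiently small $\sigma$. The midpoint of their images under $\mathcal F_+$ is $(r,0)$, where

$$r=e^{\operatorname{Re}(cz)}\cosh(\operatorname{Re}g)\quad\text{on }\mathbb T.$$

Since $\operatorname{Re}g$ does not vanish identically on $\mathbb T$,

$$e^{-v(z_1)}\Gamma_{z_1}(r)>e^{w(z_1)}=\Sigma .$$

So the midpoint is not in $\mathcal F_+(\mathcal{BD})$.

If $\max v>0$, make the same construction with $-v$ in place of $v$. Use the conformal mappings with $u=-\operatorname{Re}(cz\pm g)$, with $\sigma=e^{-b}$ and $\Sigma$ sufficiently large. The midpoint of their images under $\mathcal F_-$ corresponds to a mapping with $\sigma_f(z_1)<\sigma$.

*Continuity.* Consider functions $r$ that lie between two fixed positive constants. On this set $r\mapsto\log O[r]$ is $L^2$-continuous, because harmonic conjugation is bounded on $L^2$. So is $r\mapsto O[r]$, because the exponential is Lipschitz on vertical strips. The three operators and their inverses are compositions of these maps with continuous pointwise operations on uniformly bounded functions. Such operations preserve $L^2$ convergence. $\square$

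## D Obstructions - Proof of Theorem 13

We use the following consequence of the theorem of Dold [1983]: if a nontrivial finite group acts on a contractible space, and acts freely and linearly on a finite-dimensional sphere, then there is no equivariant continuous map from the space to the sphere.

**Lemma 15.** Let $Z$ be a nonempty set of mappings that is compact under locally uniform convergence. Suppose a group $G$ of prime order acts on $Z$ freely and continuously. Then $Z$ is not contractible in this topology, nor in any finer one for which the action is continuous.

*Proof.* For each $f\in Z$ there is a point $z$ at which the values $(gf)(z)$, $g\in G$, are not all equal. This is an open condition on $f$, so finitely many points $z_j$ suffice for all of $Z$.

Send $f$ to the array $\big((gf)(z_j)\big)_{j,g}$ and subtract from each row its mean over $g$. This is a continuous equivariant map into the nonzero arrays with zero row means, on which $G$ acts by permuting columns. That action is free, because $G$ has prime order. After normalizing to the unit sphere, Dold's theorem applies. $\square$

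Both spaces in Theorem 13 are compact under locally uniform convergence, since their members are normalized harmonic mappings with uniformly bounded derivatives and the constraints are closed. The actions below are continuous in both stated topologies.

*The rectangle.* For $0<c\le\pi$, the holomorphic mapping with $f'(z)=\sigma e^{c\eta+icz}$ satisfies $\sigma\le|f'|\le\Sigma$ on the rectangle. Moreover,

$$f(1)-f(-1)=2\sigma e^{c\eta}\,\frac{\sin c}{c}.$$

This expression tends to $2\sigma$ as $c\to0$ and vanishes at $c=\pi$, so it equals $2d$ for some $c$. After a translation, we obtain a member of the space.

The involution $f(z)\mapsto\overline{f(\bar z)}$ preserves the space. A fixed mapping would be real on $[-1,1]$ with $|f_x|\ge\sigma$. This gives $2d=|f(1)-f(-1)|\ge2\sigma$, which is false. So the action is free, and Lemma 15 applies.

*The annulus.* Parameterize a real-analytic figure-eight curve, of turning number zero, over $\mathbb T$. Scale it so that it has constant speed $\sqrt{\sigma\Sigma}$. It extends holomorphically to a thin annulus on which $\sigma\le|f'|\le\Sigma$. After normalization, the extension belongs to the space.

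Let $n$ be prime and $\zeta=e^{2\pi i/n}$. The cyclic group of order $n$ acts by sending $f$ to the normalization of $f(\zeta z)$. Suppose $f$ is fixed, so that $f(\zeta z)=e^{i\theta}f(z)+c$.

The function $zf_z$ is holomorphic and zero-free with winding number zero, so it has a single-valued logarithm $H$. The difference $H(\zeta z)-H(z)$ is a constant congruent to $i\theta$ modulo $2\pi i$. Its mean over $\mathbb T$ is zero, so $e^{i\theta}=1$. Iterating $n$ times gives $c=0$. Thus $f(\zeta)=f(1)$.

On the other hand, interior estimates for harmonic functions bound the second derivative of $t\mapsto f(e^{it})$ by a constant $A$ that is independent of $f$. Its first derivative has modulus at least $\sigma$. With $t=2\pi/n$,

$$|f(\zeta)-f(1)|\ge\sigma t-\tfrac12At^2>0$$

when $n$ is large. For such a prime $n$ the action is free, and Lemma 15 applies. $\square$
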